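# Strategy Proof Mechanisms for Multiple Facilities on Networks and in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when several facilities can be located by a deterministic mechanism that is anonymous, Pareto optimal and strategy proof. For one facility on a network, a theorem of Schummer and Vohra shows that a single cycle rules this out. We prove that additional facilities overcome this obstacle. Every finite network has such a mechanism once there are enough facilities, and every tree has one for any number of facilities. Conversely, with sufficiently many agents, the number of facilities must exceed the size of a smallest feedback vertex set. On networks of bounded degree without dead ends, the number of facilities needed to handle every population size is therefore within a constant factor of the number of independent cycles. In two or more dimensions, adding facilities does not help. With $m\ge2$ facilities and at least $3\cdot2^{m-1}$ agents, the three axioms are incompatible under every norm, including the Manhattan norm. In Manhattan space, this impossibility disappears if Pareto optimality is weakened to unanimity.

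## Introduction

Suppose a city must place several libraries, and each resident will use the nearest one. It is natural to ask that residents be treated alike, that no other plan be better for some and worse for none, and that nobody gain by lying about where they live. These are the axioms of anonymity, Pareto optimality and strategy proofness. On the line they are compatible, both for one facility (Moulin 1980) and for two (Miyagawa 2001; Procaccia and Tennenholtz 2013).

Walsh (2020) warned that the line is a poor guide to other spaces, and showed that the three axioms conflict for two or more facilities in the Euclidean plane. Road networks lie between the line and the plane. Here the case of one facility is well understood: the axioms are compatible on trees, but a cycle gives one agent dictatorial power (Schummer and Vohra 2002). For several facilities on a general network, we know of no corresponding result.

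We show that cycles are an obstacle only when facilities are scarce. Our results are for deterministic mechanisms and uncapacitated facilities.

- On every finite network, one mechanism satisfies all three axioms for any number of agents, provided the number of facilities reaches a bound linear in the size of the network. On trees, it does so for every number of facilities (Theorem 1).
- If it takes $\tau$ vertices to meet every cycle, then no mechanism with at most $\tau$ facilities satisfies the axioms once there are enough agents (Theorem 2). For networks of bounded degree without dead ends, the two bounds agree up to a constant factor (Theorem 3). For example, a $k\times k$ street grid needs $\Theta(k^2)$ facilities if the axioms are to hold for every number of agents.
- If the space contains a ball from any normed space of dimension at least two, then no mechanism with $m\ge2$ facilities and $n\ge3\cdot2^{m-1}$ agents satisfies the axioms (Theorem 4).

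The last result covers Manhattan distances, where the axioms are in fact compatible for one facility. We complement it with a mechanism for Manhattan space that is anonymous, unanimous and strategy proof for any number of facilities (Theorem 5).

## Formal Background

There are $n$ agents and $m$ facilities in a metric space $(X,d)$. A mechanism maps the reported locations of the agents to a multiset of $m$ points of $X$. The *cost* of an agent is her distance to a nearest facility, and any nearest facility is said to *serve* her. We write $B(z,\rho)$ for an open ball.

A mechanism is *anonymous* iff permuting the reports leaves its output unchanged. It is *Pareto optimal* iff, at every profile, no other placement lowers the cost of some agent without raising that of another. It is *strategy proof* iff no agent can lower her cost by mis-reporting. It is *unanimous* iff every agent has cost zero whenever at most $m$ distinct locations are reported. Pareto optimality implies unanimity.

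A *network* is a finite connected graph with at least one edge and positive edge lengths. Loops and parallel edges are allowed. Agents and facilities may be anywhere along the edges, and distances are those of shortest paths. Subdividing an edge therefore changes nothing. A *dead end* is a vertex of degree one. The *cycle rank* $r=|E|-|V|+1$ counts the independent cycles. The *feedback number* $\tau$ is the least number of points, or equivalently of vertices, that meet every cycle.

Fix the reports of all agents outside a nonempty group $A$. The *option set* of $A$ consists of the points that receive a facility for some reports by $A$. The following lemma is standard (Barberà and Peleg 1990; Lu et al. 2010; Fotakis and Tzamos 2014). It also holds when agents are confined to a subset of $X$.

**Lemma 1.** *Let $O$ be the option set of a group under a strategy proof mechanism. If all members are at $z$ and report sincerely, their cost is $d(z,O)$. In particular, this cost is a 1-Lipschitz function of $z$.*

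**Proof:** Start from any reports by the group and change them to $z$ one at a time. By strategy proofness, no change increases the distance from $z$ to the nearest facility. The sincere cost is thus at most $d(z,q)$ for every $q\in O$. The facilities in the sincere solution themselves belong to $O$. ⋄

## Networks with Many Facilities

We first divide a network into simple pieces. Repeatedly delete a dead end and its edge until no dead end remains. We call what is left the *core*. The core of a tree is a single vertex. A core vertex from which deleted edges hang is a *root*, and its *tree* consists of the root and everything hanging from it. A *street* is the interior of a core edge. We add each core vertex that is not a root to one end of one adjacent street, and give each street a direction. If there are $e$ core edges and $t$ roots, this partitions the network into $e$ streets and $t$ trees.

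A *branch* at a point $s$ of a tree is the set of all points strictly below $s$ in one direction. Every path out of this branch passes through $s$. The *top* of a nonempty finite subset of a tree is its lowest common ancestor. No such set is contained in a single branch at its top.

We fix the following order in advance. First come the points of the streets, street by street and in the direction of each street. Then come all the branches, ordered by the distance of their base point from its root, with ties broken in any fixed way.

The SWEEP mechanism needs $m\ge 2e+t$ and uses only the set $S$ of reported locations.

1. On each street that meets $S$, put a facility at the first and last locations of $S$, using one facility if these coincide. In each tree that meets $S$, make its locations into a *cluster*. Each cluster uses one facility.
2. While facilities remain, put one at the earliest street location of $S$ that has none, if there is such a location.
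3. While facilities remain and some cluster has two or more locations, do the following. For each such cluster, find the earliest branch at its top that meets it. Let $D$ be the earliest of these branches and $A$ its cluster. *Cut* $D$, replacing $A$ by the two clusters $A\cap D$ and $A\setminus D$.

The facility of each final cluster goes at its top. Any unused facilities duplicate an existing one, chosen by a fixed rule.

The *region* of a cluster is its top together with the branches at its top that meet the cluster. For distinct points $x,y$ of one tree, let $\beta(x,y)$ be the earliest branch at the top of $\{x,y\}$ that contains $x$ or $y$. The *candidates* of $S$ are the street locations of $S$ lying strictly between two others on their street, and the branches $\beta(x,y)$ for distinct $x,y\in S$ in one tree. A candidate is *granted* if it receives a facility in step 2 or is cut in step 3.

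**Lemma 2.** *The regions of the clusters are pairwise disjoint. Two locations $x,y$ in one tree end in different clusters iff $\beta(x,y)$ is cut. After step 1, SWEEP grants candidates in the fixed order, using one facility for each, until the facilities or the candidates run out.*

**Proof:** Suppose $D$ is cut from a cluster $A$ with top $s$. The region of $A\cap D$ lies in $D$. The region of $A\setminus D$ lies in the region of $A$ and outside $D$. Regions therefore remain disjoint.

Any branch subsequently cut from either part is based below $s$, or is a later branch at $s$. Since we always cut the earliest available branch, branches are cut in strictly increasing order.

If $x\in A\cap D$ and $y\in A\setminus D$, then $y$ is $s$ or lies in a later branch at $s$. Hence $\beta(x,y)=D$. Now imagine running the mechanism with unlimited facilities. Every pair $x,y$ is eventually separated, necessarily by cutting $\beta(x,y)$, and every cut separates some pair. This run thus grants exactly the candidates, in order. The actual run is an initial part of it. ⋄

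**Theorem 1.** *On a network with $e$ core edges and $t$ roots, SWEEP is anonymous, Pareto optimal and strategy proof for every $m\ge2e+t$ and every $n$. In particular, on a tree it has these properties for every $m\ge1$.*

**Proof:** Anonymity is immediate. If all candidates are granted, every agent has cost zero, so the solution is Pareto optimal and nobody can gain. Suppose then that some candidate is not granted. All $m$ facilities are in use.

*Pareto optimality.* Give each street facility the region consisting of its own location. We now have $m$ disjoint regions. Consider a placement that is at least as good for every agent. It keeps the street facilities, as these are at agents. In a cluster with top $s$, an agent at $s$ needs a facility at $s$, and an agent in a branch $D$ at $s$ needs one in $D\cup\{s\}$. Every region therefore contains a facility, and so contains exactly one. A cluster either contains its top or meets two branches at its top. In both cases its one facility must be at the top. The placement is thus the one returned by SWEEP.

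*Strategy proofness.* Suppose an agent at $x$ has positive cost and mis-reports. The new set of locations $S'$ contains $S\setminus\{x\}$. We use the following consequence of Lemma 2.

(∗) If step 1 uses at least as many facilities for $S'$ as for $S$, and every candidate granted for $S$ is a candidate of $S'$, then nothing later than all these candidates is granted for $S'$.

There are two cases. In the first, $x$ is on a street, and is a candidate that was not granted. The first and last locations of $S$ on every street belong to $S'$, so (∗) applies. Let $a$ be the last location before $x$ on its street that has a facility, and let $b$ be the last location of $S$ on this street. A point strictly between $a$ and $b$ is later than every candidate granted for $S$. It is also neither first nor last in $S'$. So it receives no facility for $S'$. To reach any other point the agent must pass through $a$ or $b$, both of which had facilities. She does not gain.

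In the second case, $x$ is in a final cluster $A$ with top $s\ne x$. Let $D$ be the branch at $s$ containing $x$. To gain, the agent needs a facility in $D$. Some final cluster of $S'$ must then lie inside $D$. Let $x'$ be a location in that cluster. Since $x$ and $x'$ both lie in $D$,
$$\beta(x',y)=\beta(x,y)\quad\text{for every point } y\notin D \text{ of this tree}.$$
All locations in the other clusters of $S$ lie outside $D$, as regions are disjoint. Hence every candidate granted for $S$ is a candidate of $S'$. The tree is still occupied, so (∗) applies.

Pick $y\in A\setminus D$. The branch $\beta(x,y)$ is a candidate that was not granted for $S$, so by (∗) it is not cut for $S'$. Then $x'$ and $y$ are in the same cluster of $S'$. This contradicts that cluster lying inside $D$. ⋄

On a path rooted at one end, SWEEP selects the first $m$ distinct locations. For $m=2$ this is the left-peaks rule (Miyagawa 2001). With one facility on a tree, it selects the Pareto optimal point nearest the root, which is a familiar target rule (see Todo, Iwasaki, and Yokoo 2011). Step 1 applies the two endpoint mechanism of Procaccia and Tennenholtz (2013) to each street.

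## Networks with Few Facilities

We next show that a network with many cycles really does need many facilities. The plan is to tie down $m-1$ facilities and leave two agents to share the last one on a cycle.

It is not enough to put agents at $m-1$ distant points, since Pareto optimality does not promise these agents a facility. Instead, we use a covering argument to find points at which a large group can always obtain one. We cannot choose these points. However, if $m\le\tau$, any $m-1$ points miss some cycle.

In the next three lemmas, $2\le m\le\tau$ and the mechanism is anonymous, Pareto optimal and strategy proof. We subdivide edges so that there are no loops or parallel edges.

Call $\eta>0$ *small for* $z$ if $B(z,2\eta)$ contains no vertex except possibly $z$. This ball is then a star, made of arms of length $2\eta$ leaving $z$. Any cycle that meets it passes through $z$.

A *pin sequence* $P$ is a list $(z_1,\eta_1),\dots,(z_j,\eta_j)$ with $0\le j\le m-1$, such that each $\eta_i$ is small for $z_i$, $\eta_1\ge\dots\ge\eta_j$, and $d(z_i,z_l)\ge2\eta_i$ for $i<l$. The balls $B(z_i,\eta_i)$ are then disjoint. Let
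$$K(P)=X\setminus\bigcup_{i=1}^{j}B(z_i,2\eta_i).$$
This set is compact, and contains a cycle because $j<\tau$.

A nonempty group $A$ is *free for* $P$ if the other agents can be fixed at points among $z_1,\dots,z_j$ so that, whatever $A$ reports in $K(P)$, every ball $B(z_i,\eta_i)$ contains a facility. The group of all agents is free for the empty sequence.

At such a profile, choose a facility $q_i$ nearest to each $z_i$. These $j$ facilities are distinct. We call the other $m-j$ facilities *spare*. Moving a spare facility cannot hurt a fixed agent.

**Lemma 3.** *If $A$ is free for $P$ and reports in $K(P)$, with the other agents fixed as above, then some facility lies in $K(P)$.*

**Proof:** Suppose not, and take a spare facility $q$. It lies in some $B(z_i,2\eta_i)$. Let $q'$ be the outer end of its arm, choosing any arm if $q=z_i$. A shortest path from an agent of $A$ to $q$ passes through $z_i$ or through $q'$. In the first case, $q_i$ is at least as near to her as $q$. In the second, $q'$ is strictly nearer than $q$.

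If some agent of $A$ is served by $q$ alone, moving $q$ to $q'$ is therefore a Pareto improvement. Otherwise nobody needs $q$. Moving it onto an agent of $A$, all of whom have positive cost, is then a Pareto improvement. ⋄

The next lemma pins one more facility.

**Lemma 4.** *Every pin sequence $P$ of length less than $m-1$ has finitely many extensions $P_1,\dots,P_k$ by one pin, depending only on $P$ and the network, with the following property. If $A$ is free for $P$, and $A_1,\dots,A_k$ are disjoint nonempty proper subsets of $A$, then some $A_l$ is free for $P_l$.*

**Proof:** For each $y\in K(P)$ choose a radius that is small for $y$ and no larger than any radius in $P$. By compactness, finitely many of the resulting balls $B(y_l,\rho_l)$, $1\le l\le k$, cover $K(P)$. Let $P_l$ extend $P$ by $(y_l,\rho_l)$.

Keep the agents outside $A$ fixed, and suppose that no $A_l$ is free for $P_l$. For a given $l$, put all of $A\setminus A_l$ at $y_l$. There are then reports $x_l$ by $A_l$ in $K(P_l)$ for which one of the pins of $P_l$ has no facility in its ball. All of $A$ is reporting in $K(P)$, so this ball must be $B(y_l,\rho_l)$.

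By Lemma 1, the option set of $A\setminus A_l$ misses this ball. In other words, when $A_l$ reports $x_l$, there is no facility in $B(y_l,\rho_l)$ *whatever the rest of $A$ reports*.

Now let every $A_l$ report $x_l$ at the same time, and let any remaining members of $A$ report anywhere in $K(P)$. There is no facility in any of the covering balls. This contradicts Lemma 3. ⋄

Once $m-1$ facilities are pinned, a cycle gives a contradiction. The theorem of Schummer and Vohra does not apply directly, since agents on the cycle may use the pinned facilities. We give an argument that only needs nearby agents to share a facility.

**Lemma 5.** *No group of two agents is free for a pin sequence of length $m-1$.*

**Proof:** Suppose two agents are free for such a sequence $P$, and fix the others accordingly. Let $C\subseteq K(P)$ be a cycle of length $L$. We name its points by real numbers modulo $L$. Choose $\delta>0$ less than every $\eta_i$ and less than a quarter of the length of every cycle. An arc of $C$ of length at most $2\delta$ is then the unique shortest path between its ends. When both agents report on $C$, only the one spare facility can be within $\delta$ of $C$.

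*Nearby agents share a facility.* If both agents report $c$, Pareto optimality puts the spare facility at $c$. So if they are at $b$ and $c$ with $|b-c|\le\delta$, strategy proofness gives each a cost of at most $|b-c|$. Both are served by the spare facility $q$. This lies on the arc between them. Otherwise, the point of the arc at distance $d(b,q)$ from $b$ would be strictly nearer to $c$. Write $g(b,c)$ for its position, a number between $b$ and $c$. By anonymity, $g(b,c)=g(c,b)$.

Let $I(c)=\{g(b,c):|b-c|\le\delta\}$, which contains $c$. By strategy proofness, $g(b,c)$ is a nearest point of $I(c)$ to $b$. Hence $I(c)$ is closed. It has no gap $(u,v)$ with $c\le u$, since for $b$ just below $v$ we would get $g(b,c)=v$, which is not between $b$ and $c$. The same holds on the other side of $c$. Thus $I(c)$ is an interval.

*The same side always wins.* For distinct nearby reports, $g$ differs from at least one of them. Reversing the direction of $C$ if necessary, we may take $b<c\le b+\delta$ with $p=g(b,c)<c$. Then $p=\max I(b)$, so $g(b,b+\delta)=p$. This puts $p$ in $I(b+\delta)$, so $g(p,b+\delta)=p$. It follows that $p=\max I(p)$.

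Call a point with this last property *leftward*. If $p$ is leftward, then $g(p,p+\delta)=p$, so $I(p+\delta)$ contains $[p,p+\delta]$. For every $u\in[p,p+\delta)$ we then have $g(u,p+\delta)=u$, so $u$ is leftward too. Going around the cycle, every point is leftward. That is,
$$g(b,c)=\min(b,c)\quad\text{whenever } |b-c|\le\delta .$$

*A manipulation.* Fix one agent at $0$, and let $O$ be the option set of the other. By Lemma 1, the cost of the other agent at $b$ is $d(b,O)$. This is continuous, positive on $(0,\delta]$ and zero at $L$. Let $w$ be its least zero in $(0,L]$.

Take $\varepsilon<\delta/2$ so small that the arc $(w-2\varepsilon,w)$ contains no vertex, and set $b=w-\varepsilon$. The only point of $O$ within $\varepsilon$ of $b$ is $w$. So the reports $b$ and $0$ put a facility at $w$.

Now suppose the agents are at $b$ and $w$. Since $g(b,w)=b$, the agent at $w$ has cost $\varepsilon$ if she is sincere. She has cost zero if she reports $0$. This contradicts strategy proofness. ⋄

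**Theorem 2.** *For every network and every $m$ with $1\le m\le\tau$, there is a number $N$ such that no mechanism for $m$ facilities and $n\ge N$ agents is anonymous, Pareto optimal and strategy proof.*

**Proof:** For $m=1$, Schummer and Vohra (2002) prove that any onto and strategy proof mechanism on a network with a cycle has an agent whose report is selected whenever all reports lie on that cycle. Pareto optimal mechanisms are onto, so we can take $N=2$.

Let $m\ge2$. Define $N(P)=2$ for pin sequences of length $m-1$. For shorter sequences, define $N(P)=1+\sum_l N(P_l)$ using the extensions from Lemma 4. Let $N$ be the value for the empty sequence. It depends only on $m$ and the network.

If at least $N(P)$ agents form a free group for a sequence $P$ of length less than $m-1$, Lemma 4 gives a group of exactly $N(P_l)$ agents that is free for some $P_l$. Starting with all agents and repeating this $m-1$ times contradicts Lemma 5. ⋄

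Let $\mu$ be the least number of facilities for which a network has an anonymous, Pareto optimal and strategy proof mechanism for every number of agents.

**Theorem 3.** *Every network satisfies $\tau+1\le\mu\le2e+t$. In particular, $\mu=1$ iff the network is a tree. If the network has no dead ends, maximum degree $\Delta$ and cycle rank $r$, then*
$$\frac{r}{\Delta-1}<\mu\le6r .$$

**Proof:** The first bounds are Theorems 1 and 2. Deleting a vertex lowers the cycle rank by at most $\Delta-1$, so $\tau\ge r/(\Delta-1)$.

Without dead ends, $t=0$. If $r=1$, the network is a circle and we may take $e=1$. If $r\ge2$, suppress the vertices of degree two. Every remaining vertex has degree at least three, so there are at most $2e/3$ vertices. This gives $e\le3r-3$. ⋄

These bounds do not depend on the edge lengths. On a circle they meet: the axioms can be satisfied for every $n$ iff $m\ge2$. A street grid with $k\times k$ junctions, $k\ge2$, has cycle rank $(k-1)^2$ and $2k(k-1)$ edges, so
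$$(k-1)^2/3<\mu\le4k(k-1).$$
Such a city needs more than one facility for every three blocks.

## Two or More Dimensions

The result for grids suggests that no number of facilities is enough in the plane. We now prove this for every norm. A new argument is needed, as the proof of Lemma 5 relies on short paths being unique.

A *patch* of $X$ is an open ball of $X$ that is isometric, centre to centre, to an open ball of the same radius in a normed space of dimension at least two. We consider mechanisms whose agents are confined to a patch, although their facilities may go anywhere in $X$. After scaling, we identify the patch with the unit ball about $0$. In the next two lemmas, $m\ge2$, the mechanism is Pareto optimal and strategy proof, and $A$ is a nonempty proper subset of the agents.

**Lemma 6.** *If $A$ reports within $\varepsilon$ of a point $y$ of the patch, and all other agents report one common point, then every facility serving a member of $A$ is within $2n\varepsilon$ of $y$.*

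**Proof:** Start with all of $A$ at $y$. By unanimity there is a facility at $y$. Move the members to their reports one at a time. Suppose some facility is within $\rho$ of $y$ before a move. By strategy proofness, the agent who moves then has cost at most $\rho+\varepsilon$, so some facility is within $\rho+2\varepsilon$ of $y$. At the end, some facility is within $2(n-1)\varepsilon$ of $y$. Every member of $A$ thus has cost at most $(2n-1)\varepsilon$, and the claim follows. ⋄

We next show that a tight group either always leaves a facility for distant agents, or can secure one for itself.

**Lemma 7.** *At least one of the following holds.*

*(i) There is $\varepsilon\in(0,\frac1{8n})$ such that, whenever $A$ reports within $\varepsilon$ of $0$ and all other agents report one point $z$ with $\|z\|>2n\varepsilon$, there is a facility at $z$.*

*(ii) Whenever all of $A$ reports $0$ and the other agents report anywhere within $1/4$ of $0$, there is a facility at $0$.*

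**Proof:** Suppose (i) fails, and take any $\varepsilon\in(0,\frac1{8n})$. Fix reports $x_A$ that witness the failure, and let $O$ be the option set of the other agents.

Suppose these agents are at $z$ and $d(z,O)>0$. A facility serving them must also serve a member of $A$, as otherwise we could move it to $z$. By Lemma 6, $d(z,O)\ge\|z\|-2n\varepsilon$. The continuous function
$$z\mapsto \frac{d(z,O)}{\|z\|-2n\varepsilon}$$
on the annulus $2n\varepsilon<\|z\|<1$ therefore takes no value in $(0,1)$. It is positive somewhere, by the choice of $x_A$. The annulus is connected because the dimension is at least two. So the function is positive everywhere, and $O$ misses the annulus.

Now let the other agents make any reports within $1/4$ of $0$, while $A$ reports $x_A$. Some facility is in the patch, since otherwise everyone would prefer a facility at $0$. It is not in the annulus, so it is within $2n\varepsilon$ of $0$. As $\varepsilon$ was arbitrary, the option set of $A$ against these reports contains points arbitrarily near $0$. Lemma 1 gives (ii). ⋄

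**Theorem 4.** *Suppose $X$ contains a patch, as does every normed space of dimension at least two. With $m\ge2$ facilities and $n\ge3\cdot2^{m-1}$ agents, no mechanism is anonymous, Pareto optimal and strategy proof. This holds even if the agents are confined to the patch.*

**Proof:** We prove the last statement by induction on $m$. Suppose such a mechanism exists for $m=2$ and $n\ge6$. Apply Lemma 7 to a group $A$ of $n-2$ agents. By anonymity, the alternative that holds for $A$ holds for every group of this size.

*Suppose (i) holds.* Divide the agents into three groups, each with at least two members. Place the groups at points $a,b,c$ within $\varepsilon$ of $0$ and at distance exactly $\varepsilon$ from one another. Such points exist: take $a=0$ and $\|b\|=\varepsilon$, and move $c$ from $b$ to $-b$ along the sphere of radius $\varepsilon$.

Keep two groups at $b$ and $c$. Let $\phi(z)$ be the cost of the third group when it is at $z$, and let $U$ be the open set on which $\phi>0$. This group can have two members report $z$ and the rest report $0$. By (i) and Lemma 1, $U$ therefore lies within $2n\varepsilon<1/4$ of $0$.

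If $z\in U$, Pareto optimality implies that a facility serving $z$ also serves the group at $b$ or the group at $c$. Each of these groups has cost at most $\varepsilon$, since it can join the other and obtain a facility there by unanimity. Hence $d(z,\{b,c\})\le\varepsilon+\phi(z)$ on $U$. The boundary of $U$, where $\phi=0$, thus lies in the convex set of points within $\varepsilon$ of the segment $[b,c]$. As $U$ is bounded, each of its points lies between two boundary points. So $U$ lies in this convex set too.

Let $w$ be a point of $[b,c]$ nearest to $a$, and let $h=\|a-w\|$. Since $w$ is within $\varepsilon/2$ of $b$ or $c$, we have $h\ge\varepsilon/2$, with equality only if $w$ is the midpoint. By convexity, the distance from $w+\lambda(a-w)$ to $[b,c]$ is at least $\lambda h$ for $\lambda\ge1$. If $\phi(a)>0$, then $U$ contains $B(a,\phi(a))$, and so
$$\phi(a)+h\le\varepsilon .$$
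The group at $a$ therefore has cost at most $\varepsilon/2$. Equality requires the median of the triangle from $a$ to have length $\varepsilon/2$. The same holds for $b$ and $c$.

Two of the groups, say those at $a$ and $b$, share a facility. Their costs add up to at least $\varepsilon$, so both of their medians have length $\varepsilon/2$. The centroid is two thirds of the way along each median, and so is at distance $\varepsilon/3$ from both $a$ and $b$. This contradicts $\|a-b\|=\varepsilon$.

*Suppose (ii) holds.* Fix $A$ at $0$. Keep the other two agents on the circle of radius $\rho=1/4$ about $0$ in some plane. One facility is then always at $0$.

If the two agents are at $b$ and $-b$, the second facility is at distance at least $\rho$ from one of them. That agent is served at $0$, so Pareto optimality puts the second facility at the other agent. Say that $b$ *wins* if it is put at $b$. By anonymity this is well defined, and exactly one of $b$ and $-b$ wins.

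Suppose $b$ wins, and let $b'$ be a point of the circle within $\rho/4$ of $b$. Move the first agent to $b'$. Her cost is at most $\rho/4$, so the second facility is within $\rho/2$ of $b$. The agent at $-b$ therefore still has cost $\rho$. Now move that agent to $-b'$. By Lemma 1 her cost is at least $3\rho/4$, so $b'$ wins. Walking half way round the circle in such steps shows that $-b$ wins, a contradiction. This completes the case $m=2$.

*Induction step.* Let $m\ge3$. Split the agents into a group $A$ and its complement, each of size at least $3\cdot2^{m-2}$, and apply Lemma 7.

- In case (i), fix the complement at a point $z$ with $\|z\|=1/2$, and confine $A$ to $B(0,\varepsilon)$.
- In case (ii), fix $A$ at $0$, and confine the complement to a ball $B(y,\varepsilon)$ with $\|y\|=1/8$ and $2n\varepsilon<1/8$.

In both cases there is always a facility at the fixed group. By Lemma 6 it never serves a confined agent. Delete it. This gives an anonymous mechanism for $m-1$ facilities on a smaller patch. It is strategy proof, since deletion leaves sincere costs unchanged and cannot make a mis-report more attractive. It is Pareto optimal, since an improvement together with the deleted facility would improve on the original solution. This contradicts the induction hypothesis. ⋄

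Theorems 1 and 4 sharply separate one dimension from two. On any network, sufficiently many facilities make the axioms compatible for every number of agents. If we attach a single flat town square, however small, no number $m\ge2$ does so.

Each axiom is needed in Theorems 2 and 4. Serial dictatorship, which visits the agents in a fixed order and opens a facility at each new location until none remain, fails only anonymity. A constant mechanism fails only Pareto optimality. Selecting the first $m$ distinct reports in a fixed linear order of the space fails only strategy proofness.

## Manhattan Distances

For Euclidean distances, the conclusion of Theorem 4 appears as Theorem 3 of Walsh (2020), with the better bound $n\ge m+3$. Walsh states the same bound for Manhattan distances, deducing it from an impossibility result for one facility (his Theorem 7). However, that result for one facility is incorrect. The coordinate-wise median, taking the lower median when $n$ is even, is anonymous and strategy proof. It also minimizes the total Manhattan distance (his Theorem 8), and so is Pareto optimal.

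Theorem 4 establishes the claim about multiple facilities for $n\ge3\cdot2^{m-1}$. With enough agents, Manhattan space thus behaves in the opposite way to the circle: the axioms are compatible for one facility and for no larger number.

We finish by showing that Pareto optimality cannot be weakened to unanimity in Theorem 4. Write $p\le x$ if this holds in every coordinate, $p\wedge x$ for the coordinate-wise minimum, and $\sigma(p)$ for the sum of the coordinates of $p$. For a set $S$ of reported locations, let
$$Q(S)=\{p: p\le x\text{ for all but at most } m-1\text{ of the points } x\in S\}.$$

The STAIRCASE mechanism works as follows. If $|S|\le m$, it puts a facility at each location. Otherwise, it puts one facility at a point $p^*$ of $Q(S)$ that maximizes $\sigma$. At most $m-1$ locations $x$ fail to satisfy $p^*\le x$. For each of these, it puts a facility at a point that maximizes $\sigma$ over $\{p\in Q(S):p\le x\}$. The maxima exist because these sets are finite unions of sets of the form $\{p:p\le u\}$. Ties are broken lexicographically, and unused facilities duplicate the lexicographically first one.

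**Theorem 5.** *In Manhattan space of any dimension, STAIRCASE is anonymous, unanimous and strategy proof for all $m$ and $n$.*

**Proof:** Anonymity and unanimity are immediate. In both cases of the definition, all facilities lie in $Q(S)$. If $p\le x$, then $d(x,p)=\sigma(x)-\sigma(p)$. The sincere cost of an agent at $x$ is therefore at most $d(x,p)$ for every $p\in Q(S)$ with $p\le x$.

Suppose this agent mis-reports. The new set $S'$ contains $S\setminus\{x\}$, and any resulting facility $q$ lies in $Q(S')$. The point $q\wedge x$ is below $x$ and below all but at most $m-1$ points of $S\setminus\{x\}$. It thus belongs to $Q(S)$. Her sincere cost is at most $d(x,q\wedge x)\le d(x,q)$, so she does not gain. ⋄

## Other Work on Networks and Multiple Facilities

Much of the work on multiple facilities concerns approximation ratios. Lu et al. (2010) give a deterministic mechanism for two facilities on a circle, which has a dictator. Fotakis and Tzamos (2014) prove that no deterministic strategy proof mechanism has a bounded ratio for two facilities on a star, and that no anonymous one does for three or more facilities on the line. Theorem 1 shows that Pareto optimality can be achieved in both settings. Separating a tight group from distant agents, as we do for Theorem 4, is an idea used both by them and by Walsh (2020). More recent work on multiple facilities has turned to randomization (e.g. Aziz, Mackenzie, and Suzuki 2026).

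Closest to our positive result, Sonoda, Todo, and Yokoo (2016) study false-name-proof mechanisms for two facilities on an interval and on a circle. For one facility on discrete graphs, see Nehama, Todo, and Yokoo (2018) and Filimonov and Meir (2021). For one facility in Euclidean space, Peters, van der Stel, and Storcken (1992) determine when our three axioms are compatible, and Jia (2026) proves structural results for anonymous strategy proof mechanisms.

## Conclusions

Whether anonymity, Pareto optimality and strategy proofness are compatible depends on both the shape of the space and the number of facilities. On trees they are always compatible. On other networks, large populations need more facilities than the feedback number, and a number linear in the size of the network suffices. For bounded degree and no dead ends, the number needed is proportional to the cycle rank. In a normed space of two or more dimensions, no number $m\ge2$ works once there are $3\cdot2^{m-1}$ agents.

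Two gaps remain. First, our bounds on $\mu$ can be far apart on networks with high degrees or many dead ends. Second, our impossibility proofs use many agents, and we have not determined how few suffice.
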